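# ON THE ASYMPTOTIC RISK OF NEAREST NEIGHBOR MEDIANS

Claude

*Autonomous unpublished manuscript*

Suppose that a label $Y$ with values in a metric space $(H,\rho)$ is estimated from $X\in\mathbb R^d$ by a median $\hat Y$ of the labels of the $k$ nearest neighbors of $X$, and let $L_n=E\rho(\hat Y,Y)$. We prove that for every separable Hadamard space $H$, every $k$ and all distributions with integrable labels,

$$\limsup_{n\to\infty}L_n\le\Big(1+\frac{\alpha}{\sqrt k}+\frac Ck\Big)R^*,$$

where $R^*$ is the Bayes risk, $C$ is an absolute constant, and $\alpha=0.3399\cdots$ is the constant that Devroye found for two labels. In no such space with more than one point can $\alpha$ be lowered, and in the plane the best factor exceeds the two-label factor by a term of exact order $1/k$. The constant $\alpha$ is also sharp for labels in $L^p$, $1<p<3$.

*AMS subject classifications.* Primary 62G05; secondary 62R20.

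*Key words and phrases.* Nearest neighbor rule, inequality of Cover and Hart, geometric median, Fréchet median, Hadamard space.

**0. Introduction.** Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $\mathbb R^d\times H$, where $(H,\rho)$ is a complete separable metric space and $E\rho(Y,y)<\infty$ for $y\in H$. An estimate $\hat Y$ has risk $L_n=E\rho(\hat Y,Y)$, and the Bayes risk is $R^*=\inf_gE\rho(g(X),Y)$. A *median* of finitely many points of $H$ is a point that minimizes the sum of the distances to them. The $k$-nearest neighbor estimate is a median of the labels of the $k$ points $X_i$ closest to $X$, equal distances being ordered by index. If $H=\mathbb R$ and the labels are 0 and 1, then the majority vote is a median, and $L_n$ and $R^*$ are the usual probabilities of error. We look for the least $c_k$ such that, for all distributions,

$$\limsup_{n\to\infty}L_n\le c_kR^*. \tag{1}$$

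Cover and Hart (1967) obtained $c_1=2$ in discrimination, and Cover (1968) did so for metric losses; see also Gneiting (2012). For two labels and odd $k$, Devroye (1981), building on Stone (1977), showed that $c_k=1+B_k$, where

$$B_k=\sup_{0<\eta\le1/2}\frac{1-2\eta}{\eta}\,P\{\mathrm{Bin}(k,\eta)>k/2\}.$$

His main theorem says that

$$B_k\le\frac{\alpha\sqrt k}{k-3.25}\Big(1+\frac{0.9749\cdots}{\sqrt{k-3}}\Big)\quad(k\ge5),\qquad B_k\sim\frac\alpha{\sqrt k}. \tag{2}$$

For other label spaces, (1) reduces to a question about the median of $k$ independent points, which has been studied in several fields. Factors $1+O(k^{-1/2})$ are known when the loss is a sum over coordinates (Meir, Sandomirskiy and Tennenholtz, 2021; Anagnostides, Fotakis and Patsilinakos, 2022). Brustle et al. (2025) obtain a factor $1+\epsilon$ with $k=O(t\epsilon^{-2}\log(1/\epsilon))$ in dimension $t$, and show that $t$ cannot be omitted for the maximum norm. For the Euclidean norm, Carmel, Krauthgamer and Petruschka (2026) and Carmel and Krauthgamer (2026) give dimension-free guarantees, with $k$ of order $\epsilon^{-2}$ up to logarithmic factors. In Hadamard spaces, Schötz (2025) proves parametric rates for the sample median under a nondegeneracy condition, with constants that depend on the distribution. To our knowledge, the sharp coefficient of $k^{-1/2}$ has not been determined even for the Euclidean plane.

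We will show that in every Hadamard space

$$c_k=1+\frac\alpha{\sqrt k}+O\Big(\frac1k\Big), \tag{3}$$

uniformly over the space. Thus both the leading constant and the order of the remainder in (2) persist for labels in Euclidean and Hilbert spaces, hyperbolic spaces, positive definite matrices with the affine invariant metric, and spaces of phylogenetic trees. There is no condition on the dimension, and none on the distribution beyond a first moment. The leading constant persists in $L^p$, $1<p<3$, as well. We do not compute the constant in the remainder, so (2) is still the bound to use for two labels and a given $k$.

The proof rests on leave-one-out stability, a standard tool (Bousquet and Elisseeff, 2002) that Schötz also uses for medians. If deleting one point moves a median appreciably, then the sample consists of two nearly equal groups that pull in opposite directions. We show that, when the excess risk is large, the groups are almost the same from sample to sample. Only their binomial sizes then matter, and this gives $\alpha$. Section 1 contains the lemmas, Section 2 the main theorem, and Section 3 the application to nearest neighbors and two examples on sharpness.

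**1. Definitions and lemmas.** The space $H$ is separable, has more than one point, and is of one of two kinds.

(i) $H$ is a *Hadamard space*: it is complete, and any $u,v$ have a midpoint $c$ with

$$\rho(z,c)^2\le\tfrac12\rho(z,u)^2+\tfrac12\rho(z,v)^2-\tfrac14\rho(u,v)^2,\qquad z\in H.$$

We put $q=2$. Alexandrov angles at a point $c$ obey the triangle inequality, and the law of cosines gives

$$\rho(z,y)\ge\rho(z,c)-\rho(c,y)\cos\angle_c(z,y). \tag{4}$$

See Bridson and Haefliger (1999) or Bačák (2014).

(ii) $H$ is a real $L^p$ space, $1<p<3$. We put $q=\max(2,p)$. Unit vectors satisfy $\|(x+y)/2\|\le1-\kappa\|x-y\|^q$, and the dual space is uniformly convex (Hanner, 1956).

In both cases the functions $\rho(z,\cdot)$ are convex along geodesics, and their finite positive combinations attain their minima. The letters $C,\kappa$ denote positive constants that may change from line to line. They are absolute in case (i) and depend only on $p$ in case (ii). "Large $k$" means $k\ge C$.

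For a geodesic segment $I=[u,v]$ with length $|I|$ and midpoint $c_I$, define

$$s_I(z)=\rho(z,u)+\rho(z,v),\qquad\Delta_I(z)=|I|-|\rho(z,u)-\rho(z,v)|.$$

Let $\sigma_I(z)=1$ if $\rho(z,v)\le\rho(z,u)$, and $\sigma_I(z)=-1$ otherwise. Then $0\le\Delta_I\le|I|$ and

$$\rho(z,u)-\rho(z,v)=\sigma_I(z)\{|I|-\Delta_I(z)\}. \tag{5}$$

We call $z$ *$\theta$-aligned* with $I$ if $\Delta_I(z)\le\theta|I|$. These points form a set much like the bow ties of Schötz (2025), and in case (i) the first lemma is a midpoint form of the variance inequality for medians stated there.

LEMMA 1. *If $|I|>0$, then $\frac12s_I(z)-\rho(z,c_I)\ge\kappa\Delta_I(z)^q/s_I(z)^{q-1}$. In case (i) the left side is at least $|I|\Delta_I(z)/\{4s_I(z)\}$.*

PROOF. In case (i), the midpoint inequality gives $\rho(z,c_I)^2\le\{s_I(z)^2-|I|\Delta_I(z)\}/4$, and both claims follow. In case (ii), write $z-u=ax$ and $z-v=by$ with unit vectors $x,y$. We may assume $0<a\le b$. Then $|I|\le a\|x-y\|+b-a$, so $\Delta_I(z)\le a\|x-y\|$. Also,

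$$\|z-c_I\|\le a\|(x+y)/2\|+(b-a)/2\le(a+b)/2-\kappa a\|x-y\|^q.$$

Since $a\le s_I(z)$, the lemma follows. ∎

Two edges of a tree cut it into at most three parts. The next lemma is an approximate version of this fact.

LEMMA 2. *For each $K\ge1$ there is $\theta=\theta(K)>0$ with the following property. Let $I,J$ have positive lengths and $\rho(c_I,c_J)\le K|J|$. Let $S$ be a finite family of points with signs $\tau(z)=\pm1$. Suppose that all but $b$ of its members are $\theta$-aligned with both $I$ and $J$ and have $\tau=\sigma_J$. Then, for one of the two choices of sign,*

$$\#\{z\in S:\sigma_I(z)\ne\pm\tau(z)\}\le2b+\Big|\sum_S\sigma_I\Big|+\Big|\sum_S\tau\Big|.$$

PROOF. Put $\epsilon=1/(4K+1)$. If $z$ is $\theta$-aligned with $I=[u,v]$ and $\sigma_I(z)=1$, then

$$\rho(z,c_I)\ge\rho(z,u)-|I|/2\ge\rho(z,v)+(\tfrac12-\theta)|I|. \tag{6}$$

We claim that for small $\theta\le1/8$, two $\theta$-aligned points $z,z'$ with $\sigma_I(z)=1=-\sigma_I(z')$ satisfy

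$$\rho(z,y)+\rho(z',y)\ge\rho(z,c_I)+\rho(z',c_I)-\epsilon\rho(y,c_I),\qquad y\in H. \tag{7}$$

In case (i), (4) and (6) show that $\angle_{c_I}(z,v)$ and $\angle_{c_I}(z',u)$ are at most $\psi=\arccos(1-2\theta)$. So $\angle_{c_I}(z,y)+\angle_{c_I}(z',y)\ge\pi-2\psi$. The two cosines add up to at most $2\psi$, and (4) gives (7).

In case (ii), let $\varphi,\varphi'$ be norming functionals of $z-c_I$ and $z'-c_I$. By (6), both $\varphi$ and $-\varphi'$ are at least $1-2\theta$ at the unit vector $(v-u)/|I|$. Uniform convexity of the dual gives $\|\varphi+\varphi'\|\le\epsilon$ for small $\theta$, and hence (7).

Suppose now that there are four points $z_{ij}$, $i,j=\pm1$, aligned with both segments, with $\sigma_I(z_{ij})=i$ and $\sigma_J(z_{ij})=j$. Let $J=[x_{-1},x_1]$ and $g=\sum_{i,j}\rho(z_{ij},\cdot)$. By (6) for $J$, and then (7) for $I$,

$$g(c_J)\ge\sum_{i,j}\rho(z_{ij},x_j)+\tfrac32|J|\ge g(c_I)+\{\tfrac32-\epsilon(2K+1)\}|J|.$$

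But (7) for $J$ gives $g(c_I)\ge g(c_J)-2\epsilon K|J|$, a contradiction.

Thus one of the four values of $(\sigma_I,\tau)$ occurs at most $b$ times in $S$. After changing the sign of $\tau$ if necessary, it is one of the two values with $\sigma_I\ne\tau$. The counts of these two values differ by $\frac12|\sum_S\sigma_I-\sum_S\tau|$. ∎

For a finite indexed family $S$ of points, put $F_S(y)=\sum_{z\in S}\rho(z,y)$ and write $\mathrm{av}_S$ for the average over $S$. Fix a median $m_S$ for each $S$, depending only on the multiset of points. Let $\mathcal M_r(S)$ be the set of the $m_{S'}$, where $S'$ is obtained by deleting at most $r$ members of $S$. Let $D_r(S)$ be its diameter. An *axis* of $\mathcal M_r(S)$ is a segment joining two of its points at distance $D_r(S)$. We put

$$D(S)=D_1(S),\qquad e(S)=\max\{\mathrm{av}_S\Delta_I:\ I\text{ has its endpoints in }\mathcal M_1(S)\}.$$

Given $k$, $o\in H$ and $R>0$, call $S$ *admissible* if $k/2\le|S|\le2k$ and $F_S(o)\le kR$. The triangle inequality gives $\rho(m_{S'},o)\le2F_{S'}(o)/|S'|$. Hence $\mathcal M_r(S)$ lies within $8R$ of $o$ when $S$ is admissible and $r\le k/4$. Finally, let

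$$\omega_r=R(r/k)^\gamma,\qquad\gamma=1/(q-1)\in(\tfrac12,1].$$

Note that $\omega_r/\sqrt r$ increases with $r$.

LEMMA 3. *Let $S$ be admissible, let $1\le r\le k/4$, and let $I=[u,v]$ have its endpoints in $\mathcal M_r(S)$ and $|I|>0$. Then*

$$\sum_{z\in S}\{\tfrac12s_I(z)-\rho(z,c_I)\}\le\tfrac12r|I|,\qquad\Big|\sum_S\sigma_I\Big|\le r+\frac1{|I|}\sum_S\Delta_I, \tag{8}$$

$$\mathrm{av}_S\Delta_I\le C|I|^{1/q}\omega_r^{1-1/q}. \tag{9}$$

*If $I$ is an axis of $\mathcal M_1(S)$ and $t(y)=\rho(u,y)$, then for $y,y'\in\mathcal M_1(S)$ and $z\in H$,*

$$|\rho(z,y)-\rho(z,y')+\sigma_I(z)\{t(y)-t(y')\}|\le\Delta_I(z)+3e(S), \tag{10}$$

$$\rho(y,y')\le|t(y)-t(y')|+5e(S). \tag{11}$$

PROOF. The point $u$ minimizes a sum that differs from $F_S$ by at most $r$ terms. Therefore

$$F_S(u)-F_S(y)\le r\rho(u,y),\qquad y\in H, \tag{12}$$

and the same holds for $v$. Together with (5), this gives (8). By Lemma 1, $\mathrm{av}_S(\Delta_I^q/s_I^{q-1})\le Cr|I|/k$. Since $\mathrm{av}_Ss_I\le20R$, Hölder's inequality gives (9).

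Now let $I$ be an axis. For $y\in\mathcal M_1(S)$ and every $z$,

$$\rho(u,y)+\rho(y,v)-|I|\le\Delta_I(z)+\Delta_{[u,y]}(z)+\Delta_{[y,v]}(z).$$

This is immediate if $\rho(z,y)$ lies between $\rho(z,u)$ and $\rho(z,v)$. If $\rho(z,v)$ is the middle value, then $\rho(u,y)\le|I|$ implies $|\rho(z,y)-\rho(z,v)|\le\Delta_I(z)$. The left side is then at most $\rho(y,v)\le\Delta_I(z)+\Delta_{[y,v]}(z)$. The third case is symmetric.

Averaging over $S$ gives $\rho(y,v)\le|I|-t(y)+3e(S)$. By (5) and the triangle inequalities through $u$ and $v$,

$$0\le\sigma_I(z)\{\rho(z,y)-\rho(z,u)\}+t(y)\le\Delta_I(z)+3e(S).$$

Subtracting the same expression for $y'$ gives (10). For (11), insert (10) in $\rho(y,y')=|\rho(z,y)-\rho(z,y')|+\Delta_{[y,y']}(z)$ and average over $S$. ∎

LEMMA 4. *There is a constant $\lambda_0>0$ with the following property. Let $M\le\lambda_0k$ be a power of two. Let $U$ be an admissible family with $k+1+M$ members, of which at most $k/4$ are declared protected. Delete the unprotected members in uniformly random order $z_1,z_2,\dots$, and let $S_j$ be the family left after $j$ deletions. Put*

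$$\xi_j(x)=\{E\rho(m_{S_j},x)^2\}^{1/2},\qquad\Xi(x)=\sum_{j=M}^{2M+1}2^{M-j}\xi_j(x).$$

*Then*

$$ED(S_M)\le C\Big\{\frac{\Xi(o)+\omega_M}{\sqrt M}+2^{-M}R\Big\}. \tag{13}$$

PROOF. Let $\lambda_0=\epsilon$ be a small constant. Until it is fixed, the constants $C$ do not depend on it. By (8) and (9), there is $A=A(\epsilon)$ such that the following holds for admissible $S$ and $r\le3M$. If $D_r(S)\ge A\omega_r$, then $\mathrm{av}_S\Delta_I\le\epsilon D_r(S)$ for all $I$ with endpoints in $\mathcal M_r(S)$, and $|\mathrm{av}_S\sigma_I|\le7\epsilon$ for an axis $I$. Call $S$ *long* if $D(S)\ge A\omega_1$. Write

$$\bar D_j=ED(S_j),\qquad\bar d_j=E\rho(m_{S_j},m_{S_{j+1}}),\qquad L=D_{3M}(U).$$

*Step 1.* We show that

$$\bar D_j\le C(\bar d_j+\bar d_{j+1})+A\omega_1,\qquad M\le j<2M. \tag{14}$$

Let $S=S_j$ be long and put $D=D(S)$. Choose an axis $I=[u,v]$ of $\mathcal M_1(S)$, oriented so that $t=\rho(u,m_S)\ge D/2$. For small $\epsilon$, at least $k/5$ unprotected members $z$ of $S$ have $\sigma_I(z)=1$ and $\Delta_I(z)\le D/16$. By (10), they satisfy $\rho(z,u)-\rho(z,m_S)\ge t-D/8$.

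With conditional probability at least $\kappa$, both $z_{j+1}$ and $z_{j+2}$ are of this kind. In that event put $y=m_{S_{j+2}}$ and $a=\rho(y,m_S)$. The minimality of $y$ and (12) give

$$2(t-D/8-a)\le\sum_{i=j+1}^{j+2}\{\rho(z_i,u)-\rho(z_i,y)\}\le F_S(u)-F_S(y)\le t+a.$$

Thus $a\ge D/12$, which proves (14).

*Step 2.* Assume that $L\ge A\omega_{3M}$. The argument here resembles the usual bound on the total influence of a monotone Boolean function. Let $J$ be an axis of $\mathcal M_{3M}(U)$, and put

$$\tau=\sigma_J,\qquad\phi(y)=\mathrm{av}_{z\in U}\,\tau(z)\rho(z,y).$$

The function $\phi$ is 1-Lipschitz. The mean $\bar\tau$ of $\tau$ over the unprotected members satisfies $|\bar\tau|\le1/3+C\epsilon\le1/2$.

Let $S=S_j$, $M\le j\le2M$, be long, with axis $I$ and $D=D(S)$. Since $\rho(c_I,c_J)\le2|J|$, Lemma 2 applies with $K=2$ and $b\le C\epsilon k$. So there is a sign $\chi$ with $\sigma_I=\chi\tau$ on all but $C\epsilon k$ members of $U$. For $z\in S$ put $y_z=m_{S\setminus z}$ and $t_z=t(y_z)-t(m_S)$. By (10),

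$$|\phi(y_z)-\phi(m_S)+\chi t_z|\le C\epsilon D.$$

The minimality of $m_S$ and of $y_z$ implies $\rho(z,y_z)\ge\rho(z,m_S)$. So (10) gives $-\sigma_I(z)t_z\ge-\Delta_I(z)-3e(S)$, and then, by (11),

$$-\sigma_I(z)t_z\ge|t_z|-2\Delta_I(z)-6e(S)\ge\rho(y_z,m_S)-2\Delta_I(z)-11e(S).$$

Averaging over the unprotected $z\in S$, of which there are at least $k/2$, we find

$$\mathrm{av}\,\{\tau(z)-\bar\tau\}\{\phi(y_z)-\phi(m_S)\}\ge\tfrac12\,\mathrm{av}\,\rho(y_z,m_S)-C\epsilon D.$$

If $S$ is not long, this holds trivially with $2A\omega_1$ in place of $C\epsilon D$. Hence

$$\tfrac12\bar d_j\le E[\{\tau(z_{j+1})-\bar\tau\}\{\phi(m_{S_{j+1}})-\phi(m_{S_j})\}]+C\epsilon\bar D_j+2A\omega_1. \tag{15}$$

Let $\Sigma_j=\sum_{i\le j}\{\tau(z_i)-\bar\tau\}$. The variance formula for sampling without replacement gives $E\Sigma_j^2\le j$. The conditional mean of $\tau(z_{j+1})-\bar\tau$ given $S_{j+1}$ is $\Sigma_{j+1}/(j+1)$. Given $S_j$, it is $-\Sigma_j$ divided by the number of unprotected members of $S_j$, and that number is at least $j$. Fix $x\in H$ and replace $\phi$ by $\phi-\phi(x)$. By the Cauchy–Schwarz inequality, the expectation in (15) is at most $\{\xi_j(x)+\xi_{j+1}(x)\}/\sqrt M$.

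Insert this in (14), and fix $\epsilon$ so that the resulting coefficient of $\bar D_j+\bar D_{j+1}$ is at most $1/3$. Then

$$\bar D_j\le\tfrac12\bar D_{j+1}+C\{\xi_j(x)+\xi_{j+1}(x)+\xi_{j+2}(x)\}/\sqrt M+C\omega_1,\qquad M\le j<2M.$$

Since $\bar D_{2M}\le L$, iteration yields

$$\bar D_M\le C\{\Xi(x)/\sqrt M+\omega_1\}+2^{-M}L. \tag{16}$$

With $x=o$ and $L\le16R$, this gives (13). With $x=m_U$, it gives $\bar D_M\le C'(L/\sqrt M+\omega_1)$ for a constant $C'$.

*Step 3.* Assume that $L<A\omega_{3M}$, so that $L\le3A\omega_M$. We prove by induction on $M$ that $\bar D_M\le C''\omega_M/\sqrt M$, where $C''=\max\{3A,\ C'(3\sqrt2A+1)\}$. For $M=1$ use $\bar D_1\le L$.

For $M>1$, condition on $U'=S_{M/2}$. The pair $(U',M/2)$ satisfies the hypotheses of the lemma with the same $R$, and $D_{3M/2}(U')\le L$. If it falls under Step 2, the last bound of that step suffices. Otherwise the induction hypothesis gives the bound $C''\omega_{M/2}/\sqrt{M/2}\le C''\omega_M/\sqrt M$. ∎

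In the last two lemmas, $Y_0,Y_1,\dots$ are independent with a common finitely supported law. We put $f(y)=E\rho(Y_0,y)$ and assume that $\min f=f(o)=1$. Each $Y_i$ may carry a mark $\tau_i$, the pairs $(Y_i,\tau_i)$ being independent and identically distributed. Let $S=(Y_0,\dots,Y_k)$, let $m_i$ be the chosen median of $S$ without $Y_i$, and put

$$\mathcal E_k=Ef(m_0)-1.$$

LEMMA 5. *There are constants $\ell\in(0,1]$ and $C_1$ such that the following hold for large $k$.*

(a) *Let $Z>0$ be a function of at most $k/4$ of the marked points of $S$ that changes by a factor of at most 64 when one of them is altered. Then $E\{D(S)Z\}\le C\,EZ/\sqrt k$.*

(b) *Either $\mathcal E_k\le\alpha/\sqrt k$, or there is a point $x$ with $\rho(o,x)=\ell$ and $f(x)\le1+C_1/\sqrt k$.*

PROOF. Let $\lambda\le\lambda_0$, and let $M\in(\lambda k/2,\lambda k]$ be a power of two. Apply Lemma 4 conditionally on a sample $U$ of $k+1+M$ independent marked points, with $R=1+F_U(o)/k$. Then $ER\le3$, and $S_M$ is distributed as $S$.

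For (a), take $\lambda=\lambda_0$ and protect the points on which $Z$ depends. Since $\Xi(o)\le16R$, we get $E\{D(S)Z\}\le CE(RZ)/\sqrt k$. Replacing $Y_i$ and its mark in $Z$ by independent copies shows that $E\{\rho(Y_i,o)Z\}\le64EZ$. This proves (a).

By exchangeability, $E\rho(Y_0,m_S)=EF_S(m_S)/(k+1)\le1$. Hence

$$\mathcal E_k\le E\{\rho(Y_0,m_0)-\rho(Y_0,m_S)\}\le ED(S).$$

By (a) with $Z=1$, there is $C_1$ such that $\mathcal E_j\le C_1/\sqrt k$ for all $j\ge k/2$.

Suppose that there is no point $x$ as in (b). By convexity, $f(y)-1\ge C_1\rho(o,y)/(\ell\sqrt k)$ whenever $\rho(o,y)\ge\ell$. So $E\rho(m_{S_j},o)\le2\ell$ for $M\le j\le2M+1$. Since $\rho(m_{S_j},o)\le8R$, the Cauchy–Schwarz inequality gives $E\Xi(o)\le C\sqrt\ell$. By (13),

$$\sqrt k\,\mathcal E_k\le C\big(\sqrt{\ell/\lambda}+\lambda^{\gamma-1/2}+\sqrt k\,2^{-\lambda k/2}\big).$$

This is less than $\alpha$ if we take $\lambda$ small, then $\ell$ small, and then $k$ large. ∎

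Let $Q$ be the upper tail of the standard normal law. Devroye's constant is $\alpha=\max_{t>0}2tQ(t)$, attained at $t=\delta=0.7517\cdots$. Define

$$\Gamma_{ij}=\rho(Y_i,m_i)-\rho(Y_i,m_j)+\rho(Y_j,m_j)-\rho(Y_j,m_i).$$

Adding the inequalities that express the minimality of $m_i$ and $m_j$ shows that $\Gamma_{ij}\ge0$.

LEMMA 6. *Suppose that the marks are $\pm1$, each with probability $1/2$. Put $f_\pm(y)=E\{\rho(Y_0,y)\mid\tau_0=\pm1\}$, $\Sigma=\sum_{i=0}^k\tau_i$, and*

$$\mu=\tfrac12(\min f_++\min f_-),\qquad\Theta=E\{(1+\Sigma^2/k)\,\Gamma_{01}\,1_{[\tau_0=\tau_1]}\}.$$

*Then, for large $k$,*

$$\mathcal E_k\le(1-\mu)\frac\alpha{\sqrt k}+C\Big(\Theta+\frac1k\Big).$$

PROOF. Let $\Lambda=k^{-1}\sum_{i=1}^k\tau_i$. Its values $\lambda$ are spaced $s=2/k$ apart. Write $\pi(\lambda)=P(\Lambda=\lambda)$, and $E_\lambda$ for expectation given $\Lambda=\lambda$. We have $E_\lambda f(m_0)\le1+E_\lambda\rho(m_0,o)\le5$ and $P(|\Lambda|>1/2)\le2\exp(-k/8)$. So the values $|\lambda|>1/2$ contribute at most $C/k$.

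Put $h=(f_+-f_-)/2$ and

$$G(\lambda)=\min_y\{f(y)+\lambda h(y)\},\qquad V(\lambda)=E_\lambda\,\frac1k\sum_{i=1}^k\rho(Y_i,m_0).$$

The function $G$ is concave and continuous on $[-1,1]$, with $G(0)=1$, and $0\le V\le G\le2$. If $\nu$ is the measure $-G''$ on $(-1,1)$, then

$$\tfrac12\int(1-|x|)\,\nu(dx)=G(0)-\tfrac12\{G(1)+G(-1)\}=1-\mu. \tag{17}$$

For $|\lambda|\le3/4$ let

$$g_\pm(\lambda)=E_\lambda f_\pm(m_0)-E_\lambda\{\rho(Y_1,m_0)\mid\tau_1=\pm1\},\qquad g=g_++g_-.$$

Given $\Lambda$, the law of $m_0$ does not depend on $\tau_1$. Exchanging the indices 0 and 1 therefore shows that $2g_\pm(\lambda)=E_\lambda(\Gamma_{01}\mid\tau_0=\tau_1=\pm1)\ge0$. These conditioning events have conditional probability at least $1/16$. Hence

$$\sum_{|\lambda|\le3/4}\pi(\lambda)(1+k\lambda^2)g(\lambda)\le C\Theta. \tag{18}$$

The definition of $g_\pm$ gives $E_\lambda(f+\lambda h)(m_0)\le V(\lambda)+g(\lambda)$. In particular, $\zeta=G-V$ satisfies $0\le\zeta\le g$.

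Let $0\le\lambda\le1/2$. Replace a sample point with mark $-1$ by an independent point with mark $+1$, and evaluate the new sum of distances at the old median. This gives

$$kV(\lambda+s)\le kV(\lambda)+2E_\lambda h(m_0)+g_-(\lambda).$$

Eliminating $E_\lambda h(m_0)$, we obtain

$$E_\lambda f(m_0)\le\Big\{G(\lambda)+\lambda\frac{G(\lambda)-G(\lambda+s)}s\Big\}+\lambda\frac{\zeta(\lambda+s)-\zeta(\lambda)}s+2g(\lambda). \tag{19}$$

Multiply by $\pi(\lambda)$ and sum over $0\le\lambda\le1/2$. In this range $\pi(\lambda-s)/\pi(\lambda)\le(1+\lambda)/(1-\lambda)\le1+4\lambda$. So the total coefficient of $\zeta(\lambda)$ is at most $2k\lambda^2\pi(\lambda)$, and the one boundary term beyond $1/2$ is exponentially small. By (18), the last two terms of (19) contribute at most $C(\Theta+1/k)$.

The term in braces is the value at 0 of the line through two points of the graph of $G$. On $[0,1)$, $G(\lambda)$ is 1 plus a multiple of $\lambda$ minus $\int_{(0,1)}(\lambda-x)_+\,\nu(dx)$. The term in braces is therefore at most $1+\int_{(0,\lambda+s)}x\,\nu(dx)$.

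Negative $\lambda$ are treated by reversing the marks. With (17), we arrive at

$$\mathcal E_k\le(1-\mu)b_k+C(\Theta+1/k),\qquad b_k=\sup_{0<x\le3/4}\frac{2x}{1-x}P(\Lambda>x-s).$$

The nonuniform Berry–Esseen inequality (Nagaev, 1965) states that

$$|P(\sqrt k\Lambda>t)-Q(t)|\le Ck^{-1/2}(1+|t|)^{-3}.$$

Use it with $t=\sqrt k(x-s)$, and note that $2x/(1-x)\le2x+8x^2$. The result is $\sqrt k\,b_k\le\sup_t2tQ(t)+C/\sqrt k=\alpha+C/\sqrt k$. ∎

**2. Main results.** A *median rule* is a Borel map $m:H^k\to H$ that returns a median of its arguments. One example is the median nearest to a fixed point. Define

$$T_k(H)=\sup\ \frac{E\rho(Y_0,m(Y_1,\dots,Y_k))}{\inf_yE\rho(Y_0,y)}-1.$$

The supremum is over all median rules and all independent identically distributed $Y_0,\dots,Y_k$ for which the denominator is positive and finite. For odd $k$ and laws on two points, the same supremum is $B_k$.

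THEOREM 1. *There is an absolute constant $C$ such that, for every separable Hadamard space $H$ with more than one point and every $k\ge1$,*

$$\Big|T_k(H)-\frac\alpha{\sqrt k}\Big|\le\frac Ck.$$

*If $H$ is a nonzero separable real $L^p$ space, $1<p<3$, and $q=\max(2,p)$, then*

$$\Big|T_k(H)-\frac\alpha{\sqrt k}\Big|\le C_p\,k^{-3/(2q)}.$$

*In both cases $T_k(H)\sim\alpha/\sqrt k$.*

PROOF. We begin with the upper bounds. It is enough to prove $E\rho(Y_0,m(Y_1,\dots,Y_k))\le(1+a)E\rho(Y_0,y)$, for all $y$ and the stated $a$, for finitely supported laws. Indeed, apply this to the empirical measure of $N$ draws from a general law. Keep on the left only the terms with $k+1$ distinct indices, take expectations, and let $N\to\infty$.

For a finitely supported law we may suppose that $m$ depends only on the multiset of its arguments. To arrange this, choose for each multiset an ordering that makes $f(m)$ largest. One-point laws are trivial, so we may rescale the metric to have $\min f=f(o)=1$. We are then in the setting of Lemmas 5 and 6, and must bound $\mathcal E_k$. Since $\mathcal E_k\le E\rho(m_0,o)\le2$, we may take $k$ large. By Lemma 5(b), we may assume that there is a segment $J=[o,x]$ of length $\ell$ with $f(x)\le1+C_1/\sqrt k$.

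*Choice of the marks.* In case (i), let $r\ge4$ be a parameter and put

$$w=P\{\rho(Y_0,o)>r\},\qquad\beta=r/\sqrt k+w.$$

The constants below do not depend on $r$. In case (ii), put $\beta=k^{-1/(2q)}$. In both cases $\beta\ge k^{-1/2}$.

Since $f(c_J)\ge1$, we have $E\{\frac12s_J(Y_0)-\rho(Y_0,c_J)\}\le C_1/\sqrt k$. Lemma 1 now gives $E\Delta_J(Y_0)\le C\beta$. In case (i) this follows by splitting according to whether $\rho(Y_0,o)\le r$, and in case (ii) from Hölder's inequality and $Es_J(Y_0)\le3$. By (5), $|E\sigma_J(Y_0)|\le C\beta$. Using independent randomization, we can therefore choose marks $\tau_i=\pm1$ with mean zero and $P\{\tau_i\ne\sigma_J(Y_i)\}\le C\beta$.

Take $\theta=\theta(1+16/\ell)$ from Lemma 2. Call $Y_i$ *exceptional* if it is not $\theta$-aligned with $J$, or if $\tau_i\ne\sigma_J(Y_i)$, or, in case (i), if $\rho(Y_i,o)>r$. This has probability at most $C\beta$. Let $N$ be the number of exceptional members of $S$. Write $D=D(S)$, $e=e(S)$, $R=1+F_S(o)/k$, and

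$$W=1+\frac N{k\beta}+\frac{|\Sigma|}{\sqrt k}.$$

Divide $S$ into five blocks of at most $k/4$ points, and define $W_1,\dots,W_5$ like $W$, each from one block. Then $W\le\sum W_j$, and binomial moment bounds give $EW_j^3\le C$. Altering one marked point changes $W_j\ge1$ by at most 3. Lemma 5(a), and the replacement argument in its proof, thus give

$$E(DW^3)\le C/\sqrt k,\qquad E(RW^3)\le C. \tag{20}$$

*A bound for $\Theta$.* Let $\mathcal G$ be the event that at most $k/3$ members of $S$ are farther than 4 from $o$. Each $Y_i$ is that far with probability at most $1/4$. Applying Hoeffding's inequality to the points other than $Y_i$, for each $i$, gives $E(R1_{\mathcal G^c})\le C\exp(-\kappa k)$. Since $\Gamma_{01}\le2D\le32R$, the complement of $\mathcal G$ contributes at most $C/k$ to $\Theta$.

On $\mathcal G$, the set $\mathcal M_1(S)$ lies within 16 of $o$. Indeed, if $S'\subset S$, $|S'|\ge k$ and $\rho(y,o)=a>16$, then

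$$F_{S'}(y)-F_{S'}(o)\ge|S'|\{\tfrac23(a-8)-\tfrac13a\}>0.$$

Suppose that $\mathcal G$ holds and $D>0$, and let $I$ be an axis of $\mathcal M_1(S)$. Then $\rho(c_I,c_J)\le16+\ell$. At most $(k+1)e/(\theta D)$ members of $S$ fail to be $\theta$-aligned with $I$. By Lemma 2 and (8), there is a sign $\chi$ such that $\sigma_I(Y_i)=\chi\tau_i$ for all but $C(1+N+|\Sigma|+ke/D)$ indices. By (10),

$$\Gamma_{ij}\le\Delta_I(Y_i)+\Delta_I(Y_j)+6e+|\sigma_I(Y_i)-\sigma_I(Y_j)|D.$$

Since $1+N+|\Sigma|\le k\beta W$, the average of $\Gamma_{ij}1_{[\tau_i=\tau_j]}$ over all $i\ne j$ is at most $C(e+\beta DW)$. This also holds when $D=0$. Exchangeability, the bound $1+\Sigma^2/k\le W^2$, and (20) now yield

$$\Theta\le C\{E(eW^21_{\mathcal G})+\beta/\sqrt k+1/k\}. \tag{21}$$

*Case (ii).* By (9), $e\le CD^{1/q}(Rk^{-\gamma})^{1-1/q}$. Hölder's inequality and (20) give $E(eW^2)\le Ck^{-3/(2q)}$. The other terms in (21) are of no larger order, and Lemma 6 gives the upper bound.

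*Case (i).* Let $I'$ be any segment of positive length with endpoints in $\mathcal M_1(S)$. Lemma 1 and (8) give $\sum_S\Delta_{I'}/s_{I'}\le2$. On $\mathcal G$, the points that are not exceptional have $s_{I'}\le2r+32$, and the others have $\Delta_{I'}\le D$. So

$$e\le C(r+DN)/k\le C(r/k+\beta DW).$$

By (20) and (21), $\Theta\le C(r/k+w/\sqrt k)$.

The term $w/\sqrt k$ is offset by the factor $1-\mu$ in Lemma 6. Since $f_\pm(o)\le2$, the minimizers of $f_\pm$ lie within 4 of $o$. Hence $\mu\ge(r-4)w$, and

$$\mathcal E_k\le\frac\alpha{\sqrt k}+\frac w{\sqrt k}\{C_2-\alpha(r-4)\}+\frac{C_2r}k,$$

with $C_2$ independent of $r$. The choice $r=4+C_2/\alpha$ gives the upper bound.

*The lower bound.* Take two points $y_0,y_1$, at distance 1 after rescaling, with masses $1-\eta$ and $\eta=\frac12(1-\delta/\sqrt k)$. Then $\min f=\eta$ and $f(y_1)=1-\eta$. When more than half of the sample equals $y_1$, the only median is $y_1$. By the Berry–Esseen inequality,

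$$T_k(H)\ge\frac{1-2\eta}\eta P\{\mathrm{Bin}(k,\eta)>k/2\}\ge\frac{2\delta Q(\delta)}{\sqrt k}-\frac Ck=\frac\alpha{\sqrt k}-\frac Ck. \tag{22}$$

This completes the proof. ∎

REMARK 1. No other function of the $k$ labels has a smaller leading constant. For the law used in (22), $f(y)-\eta\ge(1-2\eta)\rho(y,y_0)$ for all $y\in H$. Consider also the law with the two masses exchanged, and recall that $\rho(y,y_0)+\rho(y,y_1)\ge1$. For any estimate, the two expected distances to the respective medians add up to at least the overlap of the two laws of the sample. This overlap is at least $2P\{\mathrm{Bin}(k,\eta)>k/2\}$. So the bound in (22) applies to every estimate, and in a Hadamard space the sample median is minimax for the risk ratio up to $O(1/k)$.

**3. Examples.**

*The $k$-nearest neighbor estimate.* Let $X_{(1)},\dots,X_{(k)}$ be the nearest neighbors of $X$, and let $\hat Y$ be obtained by applying a median rule to their labels. Write $P_x$ for the law of $Y$ given $X=x$, and $\mathcal W$ for the Wasserstein distance of order one. Put

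$$\varepsilon_{n,k}=\frac1k\sum_{i=1}^kE\,\mathcal W(P_{X_{(i)}},P_X).$$

THEOREM 2. *Let $H$ be as in Theorem 1. For all distributions with integrable labels and all $k<n$,*

$$L_n\le\{1+T_k(H)\}R^*+\{2+T_k(H)\}\varepsilon_{n,k},$$

*and $\varepsilon_{n,k}\to0$ whenever $k/n\to0$. The least $c_k$ for which (1) holds for all such distributions and all median rules is $1+T_k(H)$. In particular, (3) holds in Hadamard spaces.*

PROOF. The joint law of $X$ and the ordered neighbors with their labels does not change if distance ties are broken by independent uniform variables instead of indices. Condition on $X=x$ and on the distance and the uniform variable of the $(k+1)$st neighbor. The first $k$ neighbors, in random order, are then independent and identically distributed. Their labels have a law $P'$ that is a mixture of laws $P_{x'}$. Let $b$ be the mean of $\mathcal W(P_{x'},P_x)$ under the mixing measure, so that $Eb=\varepsilon_{n,k}$.

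Let $f_x$ and $f'$ be the mean distance functions of $P_x$ and $P'$. Then $|f_x-f'|\le b$ everywhere. Reordering the labels so as to maximize $f'$ at the returned median defines another median rule. So the conditional risk is at most

$$b+\{1+T_k(H)\}\inf f'\le b+\{1+T_k(H)\}(\inf f_x+b).$$

Since $H$ is separable, $R^*=E\inf f_X$, and the inequality follows.

For every integrable real function $g$ of $X$, one has $k^{-1}\sum_iE|g(X_{(i)})-g(X)|\to0$ when $k/n\to0$ (Stone, 1977; Devroye, Györfi and Lugosi, 1996, Lemma 5.4). The laws with a first moment form a separable space under $\mathcal W$. So for each $\epsilon>0$ there is a Borel map $x\mapsto\tilde P_x$ with finitely many values and $E\mathcal W(P_X,\tilde P_X)<\epsilon$. Apply Stone's result to $g(x)=\mathcal W(P_x,\tilde P_x)$ and to the indicators of the level sets of $\tilde P$. This gives $\limsup\varepsilon_{n,k}\le2\epsilon$.

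Finally, taking $Y$ independent of $X$ shows that $c_k\ge1+T_k(H)$. ∎

*Labels in the plane.* Theorem 1 might suggest that $T_k(H)=B_k$ for large odd $k$. This is false, and the order of the remainder is exact.

THEOREM 3. *For all large odd $k$, $\ \kappa/k\le T_k(\mathbb R^2)-B_k\le C/k$.*

PROOF. The upper bound follows from Theorem 1 and the second inequality in (22). For the lower bound, let $\eta$ attain the supremum that defines $B_k$. By Remark 1 of Devroye (1981), $1-2\eta\sim\delta/\sqrt k$. Hence $P_0=P\{\mathrm{Bin}(k,\eta)>k/2\}\to Q(\delta)$.

Let $w=\epsilon/k$ with $0<\epsilon<1$. Place masses $1-\eta$, $\eta-w$ and $w$ at

$$y_0=(0,0),\qquad y_1=(1,0),\qquad y_2=(3/2,\sqrt3/2).$$

Then $\min f=f(y_0)\le\eta+w$ and $f(y_1)-f(y_0)=1-2\eta+(2-\sqrt3)w$.

Let $N_0,N_1,N_2$ be the sample counts, and suppose that $N_0<k/2$, an event of probability $P_0$. If $N_1>k/2$, the median is $y_1$. If $N_1<k/2$ and $N_2=1$, then $N_0=N_1$. The unit vectors from $y_1$ to the other sample points then have a sum of length $(N_0^2-N_0+1)^{1/2}<N_1$, so the median is again $y_1$.

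In the remaining case, $N_2=j\ge2$ and $k/2-j<N_0<k/2$. Given $N_2=j$, this has probability at most $Cj/\sqrt k$. Since $E(N_21_{[N_2\ge2]})\le E\{N_2(N_2-1)\}\le\epsilon^2$, we obtain

$$T_k(\mathbb R^2)\ge\frac{1-2\eta+(2-\sqrt3)w}{\eta+w}\Big(P_0-\frac{C\epsilon^2}{\sqrt k}\Big)\ge B_k+\frac{\kappa\epsilon-C\epsilon^2}k-\frac C{k^{3/2}}.$$

A small fixed $\epsilon$ gives the result. ∎

*Labels in $\ell^p$.* The range of $p$ in Theorem 1 cannot be extended past 3. Let $Y$ be uniform on $N$ coordinate unit vectors of $\ell^p$, so that $f(0)=1$, and let $N\to\infty$ with $k\ge3$ fixed. With probability tending to one the $k$ labels are distinct. By strict convexity and symmetry, their median is then $t$ times their sum, where $t=\{1+(k-1)^{1/(p-1)}\}^{-1}$ minimizes $(1-t)^p+(k-1)t^p$. Thus

$$T_k(\ell^p)\ge(1+kt^p)^{1/p}-1\sim p^{-1}k^{-1/(p-1)},$$

which is of larger order than $k^{-1/2}$ when $p>3$.

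REMARK 2. At $p=3$ this example gives the coefficient $1/3$, slightly below $\alpha$. We do not know the sharp constant in that case.
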